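# A Nearly Linear-Time, High-Precision Algorithm for Single-Leg Capacity Allocation

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the single-leg capacity allocation problem with $T$ periods, $C$ seats, at most one sale per period, and fares and choice probabilities that may change arbitrarily over time. Its dynamic program has $TC$ states. Given the efficient assortments of every period, $N$ in total, we compute protection levels that lose at most $\epsilon$ times the highest fare, for all capacities at once, in $O(N\log^6(N/\epsilon))$ arithmetic operations. Under a time-varying two-level nested logit model, this is nearly linear in the size of the input.

*Keywords:* revenue management, capacity allocation, dynamic programming, protection levels, nested logit model, nearly linear time

## 1. Introduction

In a single-leg capacity allocation problem, a firm sells $C$ seats over $T$ periods and decides in each period which fare classes to open. The dynamic program for this problem was formulated in [1] for independent demands and in [2] for customer choice. The same recursion governs sequential stochastic assignment [3] and the optimal online selection of $C$ out of $T$ independent random rewards. Decomposition methods for networks solve it repeatedly on every leg, and in the Lagrangian method of [4] the fares of a leg change from period to period.

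Each state of the dynamic program poses an assortment problem. Talluri and van Ryzin [2] showed that only certain *efficient* assortments need to be offered, and that protection levels determine which one to offer. For the stationary two-level nested logit model with $m$ nests of $n$ products, Li and Rusmevichientong [5] found all these assortments in one run of a greedy algorithm and solved the capacity allocation problem in $O(TC+nm\log m)$ time. Their work leaves the term $TC$, the cost of visiting every state, as the bottleneck. It is quadratic when capacity is proportional to the horizon, even with only two fare classes.

Existing alternatives do not remove this bottleneck in general. The approximation schemes for one-dimensional stochastic dynamic programs in [6, 7] depend only polylogarithmically on the number of states, but their bounds grow at least as $T^2/\epsilon$. Simple policies have bounded regret under stationary demand [8], with a bound that depends on the instance and cannot be chosen by the user. The closest algorithmic work is [9], which prices American options on a lattice in $O(T\log^2T)$ time. It relies on a boundary that moves by at most one cell per period. When fares or choice probabilities vary over time, a protection level can instead jump across the whole state space in every period.

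In this paper, we show that the states need not be enumerated. Suppose that the efficient assortments are given, and let $N$ be their number summed over the periods. A deterministic algorithm computes a policy within $\epsilon$ times the highest fare of the optimum, for every initial capacity, in $O(N\log^6(N/\epsilon))$ arithmetic operations (Theorem 3.3). No relationship between the data of different periods is required. Since $N$ is the size of both the input and the output, the running time is nearly linear. With a bounded number of fare classes and any inverse polynomial accuracy, it is $T$ times a power of $\log T$. To our knowledge, this is the first such bound for the time-varying problem.

We also obtain three further results.

- If demand is piecewise stationary and the sale probabilities of the efficient assortments are separated by a fixed gap, the running time depends only polylogarithmically on the lengths of the phases (Proposition 4.1).
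- If the periods share a common set of breakpoints, as in [5], an adaptation of [9] gives an exact nearly linear-time algorithm (Proposition 4.3).
- If we have only an assortment optimization oracle, then $T^{3/2}\epsilon^{-1/2}$ operations and oracle calls suffice up to logarithmic factors, however many assortments are efficient (Proposition 4.4).

Our bounds are asymptotic, and we have not optimized their logarithmic factors. Theorem 3.3 improves on backward recursion when $C$ exceeds $N/T$ by a polylogarithmic factor.

The main idea is to read the marginal values of the seats as the tail of a probability distribution, stored as a mixture of sums of Bernoulli variables. Most components can be updated in bulk. Those that meet a protection level are replaced by polylogarithmically many narrower ones. The replacement uses *nonnegative* weights, so errors add over time and are never amplified. Several ingredients are borrowed: the extraction of fair coins is a classical device for local limit theorems [10], Bernoulli sums are described by power sums in [11] and by a few Fourier coefficients in [12], and geometric refinement near a singularity is familiar from the fast multipole method [13].

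**Problem Description.** We index the periods by the number $t\in\{1,\ldots,T\}$ that remain, with $T\ge2$. In period $t$, the firm offers an assortment $S$ from a finite family that includes the empty assortment. Independently of the past, it sells one seat with probability $q_t(S)$ and none otherwise, and it earns expected revenue $R_t(S)$. Fares are scaled to lie in $[0,1]$, so $0\le R_t(S)\le q_t(S)\le1$, and $q_t(\varnothing)=0$. Let

$$Z_t(\delta)=\max_S\,\{R_t(S)-q_t(S)\,\delta\}.$$

The optimal expected revenue with $x\ge1$ seats satisfies

$$J_t(x)=J_{t-1}(x)+Z_t\big(J_{t-1}(x)-J_{t-1}(x-1)\big),\qquad J_t(0)=0,\quad J_0\equiv0.$$

The function $Z_t$ is convex and piecewise linear, with slopes in $[-1,0]$ and $Z_t(1)=0$. Let $K_t$ be its number of pieces on $[0,1]$, and let $N=\sum_tK_t$. When the period is clear, we drop $t$ and write

$$Z(\delta)=R_k-q_k\delta\quad\text{for }\delta\in[\delta_k,\delta_{k-1}],\qquad 1=\delta_0>\delta_1>\cdots>\delta_K=0.$$

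Here $q_1<\cdots<q_K$, and the $k$th piece is attained by an efficient assortment $S_k$. These pieces are our input.

A *protection level policy* specifies, for each period, levels $0=y_0\le y_1\le\cdots\le y_{K-1}<y_K=\infty$, and offers $S_k$ when $y_{k-1}<x\le y_k$. For $\epsilon\in(0,1/2]$, a policy is *$\epsilon$-optimal* if it earns at least $J_T(C)-\epsilon$ from every initial capacity $C$.

As in [5], we charge unit cost for arithmetic operations, comparisons and elementary functions on real numbers. We do the same for integer parts of polynomially bounded numbers. We do not study rounding errors.

## 2. Characterization of the Marginal Values

A *profile* is a non-increasing function $f:\mathbb Z\to[0,1]$ that equals one for $x\le0$ and zero for all large $x$. Define

$$(\Phi_tf)(x)=f(x)+Z_t(f(x))-Z_t(f(x-1)).$$

Let $a_t(x)=J_t(x)-J_t(x-1)$ for $x\ge1$, and let $a_t(x)=1$ for $x\le0$. We write $\operatorname{med}$ for the median of three numbers, which is non-decreasing in each argument and 1-Lipschitz in the maximum norm. Our first lemma is the recursion of [3], written for customer choice.

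**Lemma 2.1 (Median Recursion).** *For each $t$, there is a random variable $\rho$, with $\Pr\{\rho>\delta_k\}=q_k$ and $\Pr\{\rho\ge\delta_k\}=q_{k+1}$ for $0<k<K$, such that every profile $f$ satisfies*

$$(\Phi_tf)(x)=\mathbb E\operatorname{med}\big(f(x),\rho,f(x-1)\big).$$

*Thus, $\Phi_t$ maps profiles to profiles, does not increase distances between them in the maximum norm, and satisfies $f(x)\le(\Phi_tf)(x)\le f(x-1)$. Moreover, $a_t=\Phi_ta_{t-1}$, and $a_t$ is a profile that vanishes for $x>t$.*

*Proof.* Set $q_0=0$ and $q_{K+1}=1$, and let $\rho=\delta_k$ with probability $q_{k+1}-q_k$ for $k=0,\ldots,K$. Then $Z_t(\delta)=\mathbb E(\rho-\delta)^+$ on $[0,1]$, because both sides have the same slopes and vanish at one. For $u\le u'$, we have $u+(\rho-u)^+-(\rho-u')^+=\operatorname{med}(u,\rho,u')$. This gives the formula and its three consequences.

Subtracting the recursions for $J_t(x)$ and $J_t(x-1)$ gives $a_t=\Phi_ta_{t-1}$, where the case $x=1$ uses $Z_t(1)=0$. The last assertion follows by induction. □

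Because the slopes of $Z_t$ lie in $[-1,0]$,

$$\delta\mapsto Z_t(\delta)+q\delta\quad\text{is 1-Lipschitz for every }q\in[0,1].\tag{1}$$

It is therefore enough to know the marginal values approximately.

**Lemma 2.2 (Approximate Decisions).** *A policy is $T\zeta$-optimal if, for every $t$ and $x\ge1$, it offers an assortment $S$ with*

$$R_t(S)-q_t(S)\,a_{t-1}(x)\ge Z_t(a_{t-1}(x))-\zeta.$$

*This inequality holds whenever $S$ attains $Z_t(\delta)$ for some $\delta$ with $|\delta-a_{t-1}(x)|\le\zeta$.*

*Proof.* Let $V_t$ be the value function of the policy. If $V_{t-1}\ge J_{t-1}-(t-1)\zeta$, then

$$V_t(x)\ge J_{t-1}(x)+R_t(S)-q_t(S)a_{t-1}(x)-(t-1)\zeta\ge J_t(x)-t\zeta.$$

The second assertion follows from (1). □

**Interpretation of $\Phi_t$.** A profile $f$ is the tail function $f(x)=\beta([x,\infty))$ of a probability distribution $\beta$ on the integers. Applying $\Phi_t$ moves a fraction $q(x)$ of the mass at $x$ to $x+1$, where $-q(x)$ is the slope of the chord of $Z_t$ between $f(x+1)$ and $f(x)$. The function $q$ can be taken to be a non-decreasing step function with at most $2K_t$ pieces. Away from its jumps, a period is just a convolution with a Bernoulli distribution. We therefore want a class of distributions that are easy to convolve and easy to split near a jump.

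Fix an integer $L$ such that $e^L/T^2$ exceeds a sufficiently large absolute constant. A *packet* is the distribution $\mu$ of $X=u+\sum_rY_r$, where $u$ is an integer and the $Y_r$ are at most $T$ independent Bernoulli variables with means $p_r$. Let $\bar\mu$ and $\sigma^2$ be its mean and variance.

The *summary* of a packet lists $u$, the number of terms with $p_r>1/2$, and the power sums

$$\sum_rp_r^k,\qquad\sum_{r:\,p_r\le1/2}\Big(\frac{p_r}{1-p_r}\Big)^k,\qquad\sum_{r:\,p_r>1/2}\Big(\frac{1-p_r}{p_r}\Big)^k,\qquad k=1,\ldots,128L.$$

Summaries have length $O(L)$, determine $\bar\mu$ and $\sigma^2$, and add under convolution.

The *mesh* of a packet is the smallest $h\in\{1,4,16,\ldots\}$ with $\sigma^2\le32Lh^2$. Its *window* is the real interval $[\bar\mu-16Lh,\bar\mu+16Lh]$ if $\sigma>0$, and the single integer $\bar\mu$ if $\sigma=0$. By Bernstein's inequality,

$$\Pr\{|X-\bar\mu|\ge12Lh\}\le2\exp\Big(-\frac{144L^2h^2}{64Lh^2+8Lh}\Big)\le2e^{-2L}.\tag{2}$$

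For $j\in\mathbb Z$, the *standard packet* $B_{1,j}$ is the point mass at $j$. For $h\in\{4,16,\ldots\}$, the standard packet $B_{h,j}$ is the distribution of

$$jh+\operatorname{Bin}(Lh^2,1/2)-Lh^2/2.$$

It has variance $Lh^2/4$, and hence mesh $h/4$ and a window of radius $4Lh$. The next theorem shows that every packet is very nearly a short convex combination of standard packets.

**Theorem 2.3 (Splitting a Packet).** *Let $\mu$ be a packet with $\sigma>0$ and mesh $h$. Let $I$ be the set of the $24L$ integers $j$ with $\bar\mu-12Lh\le jh<\bar\mu+12Lh$. From the summary of $\mu$, we can compute in $O(L^2)$ operations a probability vector $(c_j:j\in I)$ such that*

$$\Big\|\mu-\sum_{j\in I}c_jB_{h,j}\Big\|_1=O(T^2e^{-L}).$$

*Each $B_{h,j}$ with $j\in I$ has no more Bernoulli terms than $\mu$, and its window is contained in the window of $\mu$.*

*Proof.* The containment follows from $12Lh+4Lh=16Lh$. If $h\ge4$, the minimality of $h$ gives $\sigma^2>2Lh^2$, so $\mu$ has more than $Lh^2$ terms. It remains to compute the weights.

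*Case 1: $h=1$.* Write $X=u'+X^+-X^-$, where $X^+$ counts the successes among terms with $p_r\le1/2$, and $X^-$ counts the failures among the others. The integer $u'$ can be read from the summary. Both counts have mean at most $2\sigma^2\le64L$. By the Chernoff bound and (2), the event

$$\{X^+<128L,\ X^-<128L,\ X\in I\}$$

has probability $1-O(e^{-2L})$.

The probability $\Pr\{X^+=k\}$ is proportional to the $k$th elementary symmetric polynomial in the odds $p_r/(1-p_r)$ of its terms. The same holds for $X^-$ with the reciprocal odds. Newton's identities give these polynomials for all $k<128L$ in $O(L^2)$ operations. One convolution and a normalization then give the distribution of $X$ conditional on the event above. We take this distribution as $(c_j)$.

*Case 2: $h\ge4$.* Let $D=Lh^2$ and $B=B_{h,0}$, so that $16L\le D\le T$ and $\sigma^2>2D$. For a summable function $f$, let $\widehat f(\theta)=\sum_xf(x)e^{\mathrm i\theta x}$. Then $\widehat B(\theta)=\cos^D(\theta/2)$. Since $\cos z\le e^{-z^2/2}$ on $[0,\pi/2]$ and $\cos z\ge e^{-z^2}$ on $[0,\pi/8]$,

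$$0\le\widehat B(\theta)\le e^{-L}\ \text{ if }\pi/h\le|\theta|\le\pi,\qquad\widehat B(\theta)\ge e^{-3L}\ \text{ if }|\theta|\le\pi/h.\tag{3}$$

We first factor $\mu$. Generate $Y_r$ by tossing a fair coin with probability $2\min(p_r,1-p_r)$, and otherwise giving it its more likely value. The expected number of fair coins is at least $2\sigma^2>4D$. By the Chernoff bound, there are fewer than $2D$ of them with probability at most $e^{-D/2}\le e^{-8L}$. Conditional on any set of at least $2D$ terms being fair coins, the distribution of $X$ has the convolution factor $B*B$. Hence there is a probability distribution $\nu$ on $\mathbb Z$ such that

$$\|\mu-B*\gamma\|_1\le2e^{-8L},\qquad\text{where }\gamma=B*\nu.\tag{4}$$

Next, we show that $\gamma$ can be replaced by its samples on the grid $h\mathbb Z$:

$$\Big\|B*\gamma-\sum_{j\in\mathbb Z}h\gamma(jh)B_{h,j}\Big\|_1\le h(2D+1)e^{-L}.\tag{5}$$

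By convexity, we may assume for this step that $\nu$ is a point mass. The sum in (5) equals $\sum_{l=0}^{h-1}B*\gamma_l$, where $\gamma_l(y)=\gamma(y)e^{2\pi\mathrm ily/h}$. The term $l=0$ is $B*\gamma$. For $l\ne0$, the transform of $B*\gamma_l$ has modulus $\widehat B(\theta)\widehat B(\theta+2\pi l/h)$. One of the two arguments is at distance at least $\pi/h$ from $2\pi\mathbb Z$, so this modulus is at most $e^{-L}$ by (3). Thus, $B*\gamma_l$ is bounded by $e^{-L}$ in absolute value. It is supported on $2D+1$ points, which proves (5).

Finally, we compute the nonnegative numbers $h\gamma(jh)$. Since $B$ is symmetric, the mass of $\gamma$ on a half-line is at most twice that of $B*\gamma$. By (2) and (4),

$$\gamma\{y:|y-\bar\mu|\ge12Lh\}\le8e^{-2L}.\tag{6}$$

Let $P=24Lh$ and $\theta_l=2\pi l/P$. Fourier inversion modulo $P$ gives

$$\sum_{k\in\mathbb Z}\gamma(jh+kP)=\frac1P\sum_{-P/2\le l<P/2}\widehat\gamma(\theta_l)e^{-\mathrm i\theta_ljh}.\tag{7}$$

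For $j\in I$, the left side is within $8e^{-2L}$ of $\gamma(jh)$, by (6). Since $|\widehat\gamma|\le\widehat B$, dropping the terms with $|l|>12L$ changes the right side by at most $e^{-L}$.

For the remaining terms, $|\theta_l|\le\pi/h$, so $w=e^{\mathrm i\theta_l}-1$ satisfies $|w|\le\pi/4<0.8$. We have

$$\widehat\mu(\theta_l)=\exp\Big(\mathrm i\theta_lu+\sum_{k\ge1}\frac{(-1)^{k-1}w^k}{k}\sum_rp_r^k\Big).$$

The terms with $k>128L$ contribute at most $4T(0.8)^{128L}\le e^{-8L}$ to the exponent. The summary therefore gives $\widehat\mu(\theta_l)$ to within $2e^{-8L}$. Dividing by $\widehat B(\theta_l)$ gives $\widehat\gamma(\theta_l)$ to within $4e^{-5L}$, by (3) and (4).

Using (7), we obtain in $O(L^2)$ operations estimates of all $h\gamma(jh)$, $j\in I$, each with error $O(he^{-L})$. Let $c_j'$ be the positive part of the real part of the estimate. This does not increase the error, because $\gamma\ge0$. Combining (4), (5) and (6),

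$$\Big\|\mu-\sum_{j\in I}c_j'B_{h,j}\Big\|_1=O(hDe^{-L})=O(T^2e^{-L}).$$

The left side also bounds $|\sum_jc_j'-1|$. Normalizing $(c_j')$ therefore at most doubles the error. □

## 3. A Packet Algorithm

The PACKET ALGORITHM works with a probability distribution $\beta$ on the integers, initially the point mass at zero. It never stores $\beta$ explicitly, and accesses it through two operations with a tolerance $\eta\in(0,1)$:

- TAIL$(x)$ returns $\beta([x,\infty))$ to within $\eta$.
- MOVE$(q,s)$ takes a non-decreasing step function $q:\mathbb Z\to[0,1]$ and a positive integer $s$. It displaces the mass at each $x$ to the right by a $\operatorname{Bin}(s,q(x))$ amount.

Thus, $\beta$ always denotes the exact result of the MOVE operations issued so far. Let $b_t$ be its tail function after period $t$ has been processed, with $b_0=a_0$. Let $H$ be the smallest power of two with $H\ge T$. For $t=1,\ldots,T$, the algorithm performs two stages.

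**Stage 1 (Search):** Set $\tilde b(0)=1$ and $\tilde b(H)=0$. For each $k=1,\ldots,K-1$, bisect $[0,H]$ to find an integer $y_k$ with

$$\tilde b(y_k)\ge\delta_k>\tilde b(y_k+1).$$

The first time in this period that the midpoint $w$ of a dyadic interval $[u,v]$ is needed, set and store

$$\tilde b(w)=\operatorname{med}\big(\tilde b(v),\ \text{TAIL}(w),\ \tilde b(u)\big).$$

Output $y_1,\ldots,y_{K-1}$ as the protection levels of period $t$.

**Stage 2 (Transport):** For $x\in\{y_1,\ldots,y_{K-1}\}$, let

$$q(x)=\frac{Z_t(\tilde b(x+1))-Z_t(\tilde b(x))}{\tilde b(x)-\tilde b(x+1)}.$$

For every other $x$, let $q(x)=q_k$, where $k\ge1$ is the smallest index with $x<y_k$. Call MOVE$(q,1)$.

The medians make the stored values of $\tilde b$ non-increasing, so $y_1\le\cdots\le y_{K-1}$. If the levels equal to $x$ are exactly $y_k,\ldots,y_{k'}$, then $q_k\le q(x)\le q_{k'+1}$ by the convexity of $Z_t$. Hence $q$ is non-decreasing and has at most $2K$ pieces.

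The next lemma shows that each period introduces only a small new error.

**Lemma 3.1 (Stability).** *For every $t$, $\|b_t-\Phi_tb_{t-1}\|_\infty\le2\eta$. Moreover, the assortment offered in period $t$ with $x\ge1$ seats attains $Z_t(\delta)$ for some $\delta$ within $\eta$ of $b_{t-1}(x)$.*

*Proof.* Write $b=b_{t-1}$. We have $b(0)=1$, $b(H)=0$ and $b(w)=\operatorname{med}(b(v),b(w),b(u))$ for $u<w<v$. By induction, every stored value of $\tilde b$ is within $\eta$ of $b$.

For the analysis, extend $\tilde b$ by setting $\tilde b(x)=\operatorname{med}(\tilde b(v),b(x),\tilde b(u))$ between consecutive stored points $u<v$, and $\tilde b=b$ outside $[0,H]$. The extension is a profile with $\|\tilde b-b\|_\infty\le\eta$. If $y_{k-1}<x\le y_k$, then $\tilde b(x)\in[\delta_k,\delta_{k-1}]$. This proves the second assertion.

By the definition of $q$, the function $\delta\mapsto Z_t(\delta)+q(x)\delta$ has equal values at $\tilde b(x)$ and $\tilde b(x+1)$, for every $x$. By (1),

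$$\big|Z_t(b(x+1))-Z_t(b(x))-q(x)\,[b(x)-b(x+1)]\big|\le2\eta.$$

Since $b_t(x+1)=b(x+1)+q(x)[b(x)-b(x+1)]$, the first assertion follows. □

We now implement the two operations. The *size* of a sequence of operations counts one for each TAIL and one for each piece of the function $q$ in each MOVE.

**Lemma 3.2 (Implementation).** *Consider a possibly adaptive sequence of operations of size at most $M$, in which the arguments $s$ sum to at most $T$. It can be executed in $O(M\log^5(MT/\eta))$ time.*

*Proof.* Take $L=\Theta(\log(MT/\eta))$ with a sufficiently large constant. We store a list of packets, each given by its summary, with nonnegative weights that sum to one. Initially, the list contains only $B_{1,0}$. We will keep the resulting mixture within $\eta/2$ of $\beta$ in the $\ell_1$ norm. Both operations use the following routine, in which $y\in\mathbb Z+\frac12$.

CUT$(y)$: Remove every packet whose window contains $y$, and split it by Theorem 2.3. Put the resulting standard packets in a pool, merging copies of the same $B_{h,j}$ by adding their weights. Then go through the values $h\ge4$ in decreasing order. Replace each pooled $B_{h,j}$ whose window contains $y$ by its split, which consists of packets $B_{h/4,j'}$, and merge copies again. Finally, insert the pool into the list.

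The window of a point mass cannot contain $y$, so afterward no window contains $y$. New windows lie inside old ones, so consecutive cuts do not undo each other. Every pooled $B_{h,j}$ comes from a packet of mesh $h$ whose window contains $y$. Therefore,

$$|jh-y|\le28Lh.$$

This leaves $O(L)$ values of $j$ for each of the $O(L)$ values of $h$. Thus, *a cut creates only $O(L^2)$ packets, however many it removes.*

TAIL$(x)$: Call CUT$(x-\frac12)$, and return the total weight of the packets whose means exceed $x-\frac12$.

MOVE$(q,s)$: Call CUT$(x+\frac12)$ for each $x$ with $q(x)\ne q(x+1)$. Now $q$ has a constant value $p$ on the integers of each window. Convolve the corresponding packet with $\operatorname{Bin}(s,p)$ by adding summaries. Splitting never increases the number of Bernoulli terms, so no packet acquires more than $T$ terms.

*Accuracy.* A cut has $O(L)$ rounds, each of which splits packets of total weight at most one. It therefore changes the mixture by $O(LT^2e^{-L})$. By (2), each packet has mass at most $2e^{-2L}$ outside its window. Hence the convolutions in MOVE differ from the exact operation on the mixture by at most $4e^{-2L}$. The exact operation is a Markov kernel, so it does not increase the existing $\ell_1$ error.

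There are at most $M$ cuts, so the total error is $O(MLT^2e^{-L})\le\eta/2$. The answer to TAIL has an additional error of at most $2e^{-2L}\le\eta/2$.

*Running time.* We keep the packets in a balanced search tree, ordered by their means. A MOVE preserves this order because $q$ is non-decreasing. Each packet records its window radius and a *limit*, equal to $32Lh^2$ for its recorded mesh $h$, or to zero if it is recorded as a point mass. Its *slack* is its limit minus its variance.

Each node stores four numbers for its subtree: the total weight, the smallest left endpoint of a window, the largest right endpoint, and the smallest slack. It also stores a pending summary that is to be added to all packets below it, and that is passed to its children when the node is visited. Adding one summary to a whole subtree shifts all recorded endpoints by its mean and lowers all slacks by its variance. The four numbers can thus be updated without entering the subtree.

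The tree holds $O(ML^2)$ packets, so its height is $O(L)$, and visiting a node costs $O(L)$. Each of the following tree operations therefore costs $O(L^2)$:

- inserting or deleting a packet;
- adding a summary to, or finding the total weight of, all packets with means in an interval;
- finding a packet with negative slack, if one exists;
- finding a packet whose window contains $y$, if one exists.

For the last operation, we examine the largest right endpoint among packets with mean at most $y$, and the smallest left endpoint among the rest.

A MOVE performs one range addition for each piece of $q$, working from right to left. It then finds each packet with negative slack and corrects its recorded mesh, radius and limit. The variance of a packet only grows while it is in the tree, so each packet is corrected $O(L)$ times.

Over its lifetime, a packet thus accounts for $O(L)$ tree operations and at most one split, at a total cost of $O(L^3)$. At most $O(ML^2)$ packets are ever created, and the remaining work consists of $O(M)$ tree operations. The total time is $O(ML^5)$. □

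Combining the two lemmas gives our main result.

**Theorem 3.3 (Correctness and Running Time).** *Given the $N$ pieces of $Z_1,\ldots,Z_T$, the* PACKET ALGORITHM *computes an $\epsilon$-optimal protection level policy, and the values $J_T(C)$ for all $C$ to within $\epsilon$, in $O(N\log^6(N/\epsilon))$ operations.*

*Proof.* Let $\eta=\epsilon/(3T^2)$. By Lemmas 2.1 and 3.1,

$$\|b_t-a_t\|_\infty\le2\eta+\|b_{t-1}-a_{t-1}\|_\infty\le2t\eta.$$

The assortment offered in period $t$ with $x$ seats therefore attains $Z_t(\delta)$ for some $\delta$ within $2T\eta$ of $a_{t-1}(x)$. By Lemma 2.2, the policy loses at most $2T^2\eta\le\epsilon$.

After the last period, call TAIL$(x)$ for $x=1,\ldots,T$. Each answer is within $3T\eta$ of $a_T(x)$. Since $J_T(C)=\sum_{x=1}^{\min(C,T)}a_T(x)$, the partial sums give all the values to within $\epsilon$.

Period $t$ uses $O(K_t\log T)$ calls to TAIL and one MOVE with at most $2K_t$ pieces. As $N\ge T$, Lemma 3.2 with $M=O(N\log T)$ gives the running time. □

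## 4. Stationary Demand and Large Families of Assortments

When many periods are identical, the input can be much shorter than $N$. Suppose that the horizon is divided into *phases*. Phase $e$ consists of $T_e$ consecutive periods with the same data. Its function $Z$ has $K_e$ pieces, and $q_{k+1}-q_k\ge g_e$ for $0<k<K_e$, where $g_e\in(0,1]$. Let

$$W=\sum_eK_e\min\{T_e,\ g_e^{-2}\}.$$

**Proposition 4.1 (Long Phases).** *An $\epsilon$-optimal protection level policy, and the value $J_T(C)$ for a given $C$ to within $\epsilon$, can be computed in $O(W\log^7(WT/\epsilon))$ operations. Each protection level is either listed explicitly or given by formula (8) below.*

The reason is that the masses on the two sides of a breakpoint travel at different speeds and soon stop interacting. To make this precise, fix a phase and drop the subscript from $K_e$ and $g_e$. Suppose that the phase consists of the periods $s+1,\ldots,s+T_e$. Let $f_i=\Phi^ib_s$, and let $y_1,\ldots,y_{K-1}$ be the levels found by Stage 1 in period $s+1$. Define

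$$y_k(i)=y_k+\Big\lceil\frac{i\,(q_k+q_{k+1})}{2}\Big\rceil,\qquad0<k<K,\tag{8}$$

with $y_0(i)=0$ and $y_K(i)=\infty$. The midpoints in (8) also appear as thresholds in the policy of [8]. Let $i_0=\lceil2g^{-2}\ln(1/\eta)\rceil$, and write

$$(A_pf)(x)=(1-p)f(x)+pf(x-1),\qquad\lambda_k(u)=\operatorname{med}(\delta_k,u,\delta_{k-1})-\delta_k.$$

Note that $\sum_{k=1}^K\lambda_k(u)=u$ for $u\in[0,1]$.

**Lemma 4.2 (Separation).** *For $i\ge i_0$, we have $|f_i(y_k(i))-\delta_k|\le2\eta$ for $0<k<K$, and*

$$\|\lambda_k(f_{i+1})-A_{q_k}\lambda_k(f_i)\|_\infty\le4\eta\qquad\text{for }1\le k\le K.$$

*Proof.* If $\rho\le\delta_k$, the median in Lemma 2.1 is at most $\max\{f(x),\delta_k\}$. Otherwise, it is at most $f(x-1)$. By Jensen's inequality,

$$(f_{i+1}-\delta_k-\eta)^+\le A_{q_k}(f_i-\delta_k-\eta)^+.$$

Similarly, the median is at least $\min\{f(x-1),\delta_k\}$ if $\rho\ge\delta_k$, and at least $f(x)$ otherwise. Thus,

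$$(\delta_k-\eta-f_{i+1})^+\le A_{q_{k+1}}(\delta_k-\eta-f_i)^+.$$

Stage 1 ensures that $f_0(x)\ge\delta_k-\eta$ for $x\le y_k$, and $f_0(x)\le\delta_k+\eta$ for $x>y_k$. Iterating the two inequalities gives

$$-\eta-\Pr\{\operatorname{Bin}(i,q_{k+1})<x-y_k\}\le f_i(x)-\delta_k\le\eta+\Pr\{\operatorname{Bin}(i,q_k)\ge x-y_k\}.$$

At $x=y_k(i)$, Hoeffding's inequality bounds both probabilities by $e^{-ig^2/2}\le\eta$. This proves the first assertion.

By monotonicity, for each $x$ the pair $(f_i(x),f_i(x-1))$ is then within $2\eta$ of a pair $u\le u'$ that lies in a single interval $[\delta_j,\delta_{j-1}]$. For such a pair,

$$\lambda_k\big(\mathbb E\operatorname{med}(u,\rho,u')\big)=(1-q_k)\lambda_k(u)+q_k\lambda_k(u').$$

Indeed, the expectation equals $(1-q_j)u+q_ju'$, and $\lambda_k$ is affine on this interval if $k=j$ and constant otherwise. Both sides are 1-Lipschitz in $(u,u')$, which proves the second assertion. □

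*Proof of Proposition 4.1.* Let $\bar K=\max_eK_e$, and let $\eta$ be a sufficiently small constant multiple of $\epsilon/(\bar KT^2)$. In each phase, run the PACKET ALGORITHM for $\min\{T_e,i_0\}$ periods. If $T_e>i_0$, use the levels $y_k(i)$ in period $s+i+1$ for $i_0\le i<T_e$. Process all these periods by one call to MOVE$(q,T_e-i_0)$, where $q(x)=q_k$ for $y_{k-1}(i_0)\le x<y_k(i_0)$ and $q(x)=q_1$ for $x<0$.

We claim that

$$\|b_{s+T_e}-f_{T_e}\|_\infty\le8KT_e\eta.\tag{9}$$

If $T_e\le i_0$, this follows from Lemmas 2.1 and 3.1. Otherwise, let $b=b_{s+i_0}$, so that $\|b-f_{i_0}\|_\infty\le2i_0\eta$. Let $d_k=b(y_k(i_0))$, with $d_K=0$. By Lemma 4.2, $|d_k-\delta_k|\le2(i_0+1)\eta$.

The restriction of $\beta$ to $[y_{k-1}(i_0),y_k(i_0))$ has tail function $\operatorname{med}(d_k,b,d_{k-1})-d_k$, which is within $4(i_0+1)\eta$ of $\lambda_k(f_{i_0})$. The MOVE applies $A_{q_k}^{T_e-i_0}$ to this function. By Lemma 4.2, the result is within $4(T_e+1)\eta$ of $\lambda_k(f_{T_e})$. Summing over $k$ proves (9).

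By (9) and Lemma 2.1, every $f_i$ is within $8\bar KT\eta$ of $a_{s+i}$, and $b_T$ is within the same distance of $a_T$. By Lemmas 3.1 and 4.2, every offered assortment attains $Z_t(\delta)$ for some $\delta$ within $O(\bar KT\eta)$ of $a_{t-1}(x)$. Lemma 2.2 shows that the policy is $\epsilon$-optimal.

For the value, we may assume $C\le T$. The sum $\sum_{x=1}^Cb_T(x)$ is within $8\bar KT^2\eta$ of $J_T(C)$, and it equals the expectation of $\varphi(x)=\operatorname{med}(0,x,C)$ under $\beta$. Call CUT$(-\frac12)$ and CUT$(C+\frac12)$. Replacing $\beta$ by the stored mixture changes this expectation by at most $T\eta$.

On the integers of each window, $\varphi$ now agrees with one of the affine functions $0$, $x$ and $C$. Evaluate that function at the mean of the packet, and take the weighted sum over the packets. By (2) and the Cauchy–Schwarz inequality, the error for each packet is at most

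$$\mathbb E\big[\,|X-\bar\mu|\,;\ X\text{ outside the window}\big]\le\sqrt T\,e^{-L}\le\eta.$$

The total error is therefore at most $\epsilon$. The sequence of operations has size $O(W\log(1/\eta)\log T)$, so Lemma 3.2 gives the running time. □

When the breakpoints do not change over time, we can remove the error altogether by adapting the recursive method of [9]. This case covers a fixed choice model with fixed fares and time-varying arrival probabilities.

**Proposition 4.3 (Common Breakpoints).** *Suppose that every $Z_t$ is affine on each interval of one partition $1=\delta_0>\cdots>\delta_K=0$, with slope $-q_{tk}$ on $[\delta_k,\delta_{k-1}]$. Then an optimal policy and all the values $J_T(C)$ can be computed exactly in $O(KT\log^2T)$ operations.*

*Proof.* Add periods with $Z_t=0$ so that $T$ is a power of two. Divide $[0,1]$ into the classes $[\delta_k,\delta_{k-1})$, placing $1$ in the first. For a power of two $h$ and a multiple $s$ of $h$, the *block* $(s,h,j)$ computes $a_{s+h}$ on $(jh,(j+1)h]$ from $a_s$ on $((j-1)h,(j+1)h]$. Our goal is the block $(0,T,0)$. Blocks with $h=1$ are solved directly.

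Call a block *linear* if all its input values lie in one class $k$. By Lemma 2.1, all the intermediate values determined by its input then stay in that class. The block is therefore a convolution with the coefficients of $\prod_{t=s+1}^{s+h}(1-q_{tk}+q_{tk}z)$. Using the fast Fourier transform, we precompute all these products in $O(KT\log^2T)$ operations and solve a linear block in $O(h\log 2h)$ operations.

For a nonlinear block with $h>1$, solve $(s,h/2,j')$ for $j'=2j-1,2j,2j+1$, and then $(s+h/2,h/2,j')$ for $j'=2j,2j+1$. Store the results so that no block is solved twice. The input range of a nonlinear block contains the last $x$ with $a_s(x)\ge\delta_k$ for some $0<k<K$. Hence at most $2K$ blocks are nonlinear for each pair $(s,h)$. Each value of $h$ costs $O(KT\log T)$, which gives the stated bound.

Finally, let $y$ be the last $x$ with $a_t(x)\ge\delta_k$, which is an optimal protection level for period $t+1$. Every block $(s,h,j)$ with $s\le t<s+h$ and $y+1\in(jh,(j+1)h]$ is nonlinear, because its input determines both $a_t(y)$ and $a_t(y+1)$. The recursion therefore reaches the block $(t,1,y)$, where we record this level. □

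There may be too many efficient assortments to list. In that case, a small subset of them suffices.

**Proposition 4.4 (Oracle Access).** *Suppose that an oracle returns, for any $t$ and $\delta$, an assortment $S$ attaining $Z_t(\delta)$, together with $R_t(S)$ and $q_t(S)$. Then an $\epsilon$-optimal policy can be computed with $O(T^{3/2}\epsilon^{-1/2})$ oracle calls and $O(T^{3/2}\epsilon^{-1/2}\log^6(T/\epsilon))$ other operations.*

*Proof.* Let $\zeta=\epsilon/(2T)$ and fix $t$. Let $p(\delta)$ be the sale probability returned at $\delta$, which is non-increasing in $\delta$. Starting from $[0,1]$, bisect each interval $[\delta,\delta']$ for which $(\delta'-\delta)(p(\delta)-p(\delta'))>\zeta$. At depth $j$, at most $\min\{2^j,2^{-j}/\zeta\}$ intervals are bisected. Summing over $j$ gives $O(\zeta^{-1/2})$ oracle calls.

On each final interval, the assortment found at the left endpoint is within $\zeta$ of attaining $Z_t$, by convexity. By Lemma 2.2, using only the assortments found and the empty assortment loses at most $\epsilon/2$. Apply Theorem 3.3 to this restricted problem, with accuracy $\epsilon/2$ and $N=O(T\zeta^{-1/2})$. □

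**Application to the Two-Level Nested Logit Model.** Consider the model of [5], with $m$ nests of $n$ products sorted by fare, dissimilarity parameters in $(0,1]$, and the no-purchase option in a nest of its own. Proposition 4.2 of [5] states that $Z$ has at most $nm$ breakpoints, and that its pieces and their assortments can be computed in $O(nm\log m)$ time. Combining this with Theorem 3.3 and Propositions 4.1 and 4.3 gives the following bounds, none of which involves $C$.

**Corollary 4.5 (Capacity Allocation under Nested Logit).** *Let all fares lie in $[0,1]$.*

*(a) If the fares and all parameters of the nested logit model vary arbitrarily over time, an $\epsilon$-optimal policy can be computed in $O(nmT\log^6(nmT/\epsilon))$ operations.*

*(b) If the model is stationary, an exactly optimal policy can be computed in $O(nm\log m+nmT\log^2T)$ operations.*

*(c) If the model is stationary and the sale probabilities of its efficient assortments differ by at least $g\in(0,1]$, an $\epsilon$-optimal policy can be computed in $O(nm\,g^{-2}\log^7(nmT/\epsilon))$ operations.*

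## References

[1] T. C. Lee, M. Hersh, A model for dynamic airline seat inventory control with multiple seat bookings, Transportation Sci. 27 (3) (1993) 252–265.

[2] K. Talluri, G. van Ryzin, Revenue management under a general discrete choice model of consumer behavior, Mgmt. Sci. 50 (1) (2004) 15–33.

[3] C. Derman, G. J. Lieberman, S. M. Ross, A sequential stochastic assignment problem, Mgmt. Sci. 18 (7) (1972) 349–355.

[4] H. Topaloglu, Using Lagrangian relaxation to compute capacity-dependent bid prices in network revenue management, Oper. Res. 57 (3) (2009) 637–649.

[5] G. Li, P. Rusmevichientong, A greedy algorithm for the two-level nested logit model, OR Letters 42 (5) (2014) 319–324.

[6] N. Halman, D. Klabjan, C.-L. Li, J. Orlin, D. Simchi-Levi, Fully polynomial time approximation schemes for stochastic dynamic programs, SIAM J. Discrete Math. 28 (4) (2014) 1725–1796.

[7] N. Halman, G. Nannicini, J. Orlin, A computationally efficient FPTAS for convex stochastic dynamic programs, SIAM J. Optim. 25 (1) (2015) 317–350.

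[8] A. Arlotto, I. Gurvich, Uniformly bounded regret in the multisecretary problem, Stochastic Systems 9 (3) (2019) 231–260.

[9] Z. Ahmad, R. Browne, R. Chowdhury, R. Das, Y. Huang, Y. Zhu, Fast American option pricing using nonlinear stencils, arXiv:2303.02317 (2023).

[10] D. R. McDonald, On local limit theorem for integer-valued random variables, Theory Probab. Appl. 24 (3) (1980) 613–619.

[11] C. Daskalakis, C. Papadimitriou, Sparse covers for sums of indicators, Probab. Theory Related Fields 162 (2015) 679–705.

[12] I. Diakonikolas, D. M. Kane, A. Stewart, Optimal learning via the Fourier transform for sums of independent integer random variables, in: Proceedings of the 29th Conference on Learning Theory, 2016.

[13] L. Greengard, V. Rokhlin, A fast algorithm for particle simulations, J. Comput. Phys. 73 (2) (1987) 325–348.
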